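\documentclass{llncs}
\usepackage{amssymb, amsmath, amsfonts}

\newcommand{\Docs}{\mathcal{U}(\mathcal{W})}

\begin{document}
\pagestyle{headings}
\mainmatter

\title{A Short Proof of Document-Indistinguishability using Word Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Document-Indistinguishability}
\institute{}
\maketitle

\begin{abstract}
Generalised differential privacy offers a formal guarantee for hiding the author of a text. Fernandes, Dras and McIver stated that every mechanism on word vectors which is private for the Euclidean metric extends to a mechanism on documents which is private, with the same parameter, for the Word Mover's Distance. The existing argument rests on the Birkhoff--von Neumann theorem, compares only documents of a common length $n$, and loses a factor of $n$. In this paper we prove the theorem as stated, for all lengths and with no loss, by applying the mechanism to the centroid of the document and using the triangle inequality once. We also give a short self-contained proof of the sharp guarantee for the original word-by-word mechanism.
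\keywords{generalised differential privacy, author obfuscation, word mover's distance, word centroid}
\end{abstract}

%-------------------------------- INTRODUCTION -------------------------------------

\section{Introduction}

An unsigned text can often be traced to its writer by a classifier trained on other samples of their work. A writer who wants to stay anonymous cannot know which samples or classifiers will be used, and so needs a guarantee that holds against all of them.

Generalised differential privacy~\cite{chatzikokolakis} supplies such a guarantee whenever the secrets carry a distance $d$. It asks of a mechanism $K$ that
\[
   K(x)(Z) \le e^{\epsilon d(x,y)} K(y)(Z)
\]
for all secrets $x,y$ and all sets of outputs $Z$. Fernandes, Dras and McIver~\cite{fdm18} brought this definition to text, measuring words by the Euclidean distance between their embeddings and documents by the Word Mover's Distance~\cite{kusner}. Their main theorem~\cite[Theorem~4]{fdm18} says that privacy for vectors can always be extended to privacy for documents, with the same $\epsilon$.

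In this paper we show that this theorem follows from the triangle inequality. The given mechanism accepts any vector, including the average of the words in a document, and averaging does not increase distances. The whole proof consists of Lemma~\ref{lem-centroid} and Theorem~\ref{thm-main}. Section~\ref{sec-word} is independent of it, and treats the particular mechanism used in~\cite{fdm18}.

%-------------------------------- PROBLEM -------------------------------------

\section{Problem Description}

\subsection{Two Forms of the Theorem}

The statement in~\cite{fdm18} asserts that a private extension \emph{exists}, and its definition of privacy ranges over all pairs of documents. The proof there perturbs each word independently. It obtains an optimal matching of words from the Birkhoff--von Neumann theorem and a convexity argument, expands the probability of an output as a sum over permutations, and compares two such sums term by term.

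That proof establishes something different from the statement. It needs the two documents to have the same length $n$, and its last step identifies the total cost of the matching with the Word Mover's Distance, which is in fact $1/n$ times that cost. The authors' later paper~\cite[Theorem~1]{fdm19} accordingly states a second form of the theorem: on documents of fixed length $n$, the word-by-word mechanism is private with parameter $n\epsilon$. We will see that, for this mechanism, neither the restriction nor the factor can be removed.

We prove both forms at full strength, the first as Theorem~\ref{thm-main} and the second as Theorem~\ref{thm-word}.

\subsection{Application of Known Tools}

The inequality behind Theorem~\ref{thm-main} is the centroid bound for the Earth Mover's Distance of Rubner, Tomasi and Guibas~\cite{rubner}, which Kusner et al.~\cite{kusner} use to speed up document search. The closest work in privacy is by Imola, Roy Chowdhury and Chaudhuri~\cite[Theorem~4.1]{imola}, who bound the Earth Mover's sensitivity of Lipschitz linear queries, averages among them, in order to answer those queries privately. Mean embeddings have also been released under other privacy definitions~\cite{meehan}. Our contribution is the observation that the centroid bound alone proves the extension theorem, for an arbitrary given mechanism, so that no matching, composition or sum over permutations is needed.

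For the word-by-word mechanism, the analyses in~\cite{fdm18,fdm19,imola} all quote the Birkhoff--von Neumann theorem. We keep the outline of~\cite{fdm18,fdm19}, which is to match the words and then compose. However, we choose the best matching first, after which a single induction replaces both that theorem and the convexity argument. The induction is the classical decomposition of a circulation into cycles~\cite{ford}, used as in the negative-cycle test for optimality~\cite{klein}. Brezis~\cite{brezis} gives another elementary route to the same fact, through the dual problem. The composition step is standard, and appears for ordered texts in~\cite{fdm19,feyisetan}.

%-------------------------------- PRELIMINARIES -------------------------------------

\section{Preliminaries}

We follow the setting of~\cite{fdm18}. Fix $\epsilon>0$, write $\mathbb{P}(\mathcal{Z})$ for the probability measures on a measurable space $\mathcal{Z}$, and let $d_2(u,v)=\|u-v\|$ be the Euclidean metric on $\mathbb{R}^k$.

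\begin{definition}[Generalised Differential Privacy]
Let $d$ be a pseudometric on $\mathcal{X}$. A mechanism $K:\mathcal{X}\to\mathbb{P}(\mathcal{Z})$ is \emph{$\epsilon d$-private} if $K(x)(Z)\le e^{\epsilon d(x,y)}K(y)(Z)$ for all $x,y\in\mathcal{X}$ and all measurable $Z\subseteq\mathcal{Z}$.
\end{definition}

Words are identified with their embeddings, which form a finite non-empty set $\mathcal{W}\subset\mathbb{R}^k$. A \emph{document} is a finite non-empty bag (multiset) of words, written $x=[x_1,\ldots,x_a]$ in any order, and $\Docs$ is the set of all documents.

\begin{definition}[Word Mover's Distance]
A \emph{flow} from $x=[x_1,\ldots,x_a]$ to $y=[y_1,\ldots,y_b]$ is a non-negative $a\times b$ matrix $T$ in which every row sums to $1/a$ and every column sums to $1/b$. The Word Mover's Distance is the least cost of a flow,
\[
   d_W(x,y)=\min_T\sum_{i,j}T_{ij}\,d(x_i,y_j),
\]
where $d=d_2$ unless another pseudometric is specified.
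\end{definition}

\begin{definition}[Document-Indistinguishability]
A mechanism $K^*:\Docs\to\mathbb{P}(\Docs)$ satisfies \emph{$\epsilon$-document-indistinguishability} if
\begin{equation}\label{eq-di}
   K^*(x)(Z)\le e^{\epsilon d_W(x,y)}K^*(y)(Z)
\end{equation}
for all $x,y\in\Docs$ and all $Z\subseteq\Docs$.
\end{definition}

A mechanism $K:\mathbb{R}^k\to\mathbb{P}(\mathbb{R}^k)$ returns vectors that need not be words. As in~\cite[Algorithm~1]{fdm18} we round them: $\rho(v)$ denotes the word nearest to $v$, with ties broken by a fixed order on $\mathcal{W}$. The map $\rho$ is Borel measurable. We say that $K^*$ \emph{extends} $K$ if the two agree on single words, that is, if for each $w\in\mathcal{W}$ the distribution $K^*([w])$ is that of $[\rho(V)]$ with $V\sim K(w)$. The construction in~\cite{fdm18} is an extension in this sense.

%-------------------------------- MAIN THEOREM -------------------------------------

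\section{Privacy Using the Word Centroid}\label{sec-main}

\subsection{Lower Bound on the Word Mover's Distance}

The \emph{centroid} of $x=[x_1,\ldots,x_a]$ is $\bar{x}=\frac1a\sum_i x_i\in\mathbb{R}^k$. We first prove the bound of~\cite{rubner,kusner}.

\begin{lemma}\label{lem-centroid}
For documents $x,y$ of any lengths, $\|\bar{x}-\bar{y}\|\le d_W(x,y)$.
\end{lemma}

\begin{proof}
Let $T$ be any flow from $x$ to $y$. Its row sums give $\bar{x}=\sum_{i,j}T_{ij}x_i$ and its column sums give $\bar{y}=\sum_{i,j}T_{ij}y_j$. Hence
\[
   \|\bar{x}-\bar{y}\|=\Big\|\sum_{i,j}T_{ij}(x_i-y_j)\Big\|\le\sum_{i,j}T_{ij}\|x_i-y_j\| ,
\]
and we minimise over $T$.
\qed
\end{proof}

\subsubsection{Example}
Take $k=1$ and $x=[0,2]$, so that $\bar{x}=1$. If $y=[3,4,5]$ then every flow splits some word, but all mass travels to the right and both sides of the bound equal $3$. If $y=[1]$ then the centroids coincide while $d_W(x,y)=1$. Slack of this kind only strengthens privacy.

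\subsection{Extension to Documents of Any Length}

We can now prove the main theorem of~\cite{fdm18}.

\begin{theorem}\label{thm-main}
Every $\epsilon d_2$-private mechanism $K:\mathbb{R}^k\to\mathbb{P}(\mathbb{R}^k)$ extends to a mechanism $K^*:\Docs\to\mathbb{P}(\Docs)$ satisfying $\epsilon$-document-indistinguishability.
\end{theorem}

\begin{proof}
On input $x$, let $K^*$ draw $V\sim K(\bar{x})$ and output $[\rho(V)]$. The centroid of $[w]$ is $w$, so $K^*$ extends $K$. Given $Z\subseteq\Docs$, put $A=\{v\in\mathbb{R}^k:[\rho(v)]\in Z\}$. By the privacy of $K$ and Lemma~\ref{lem-centroid},
\[
   K^*(x)(Z)=K(\bar{x})(A)\le e^{\epsilon\|\bar{x}-\bar{y}\|}K(\bar{y})(A)\le e^{\epsilon d_W(x,y)}K^*(y)(Z)
\]
for all documents $x,y$.
\qed
\end{proof}

This mechanism summarises a document in one word. That feature is forced by the statement being proved.

\begin{proposition}\label{prop-length}
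If $K^*$ extends $K$ and satisfies $\epsilon$-document-indistinguishability, then on every input it outputs a one-word document with probability $1$.
\end{proposition}

\begin{proof}
In~(\ref{eq-di}), let $y$ be a one-word document and $Z$ the set of documents with at least two words. The right-hand side is $0$.
\qed
\end{proof}

If agreement with $K$ on single words is not required, longer outputs cost no privacy. The proof of Theorem~\ref{thm-main} gives~(\ref{eq-di}) for any measurable function of $V$, such as $V$ itself or the bag of its $N$ nearest words for a fixed $N$. In every case the output depends on the document only through its centroid.

%-------------------------------- WORD BY WORD -------------------------------------

\section{Word-by-Word Privacy Mechanism}\label{sec-word}

We turn to the second form of the theorem, in the generality of~\cite{fdm19}. Let $d$ be any pseudometric on a set $\mathcal{X}$, and let $d_W$ be the resulting distance on bags over $\mathcal{X}$. Given $K:\mathcal{X}\to\mathbb{P}(\mathcal{Z})$, the \emph{word-by-word mechanism} $K^{\otimes}$ applies $K$ independently to each element of a bag and returns the bag of results. A set of bags of size $n$ is measurable when the set of all their orderings is measurable in $\mathcal{Z}^n$.

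\subsection{Matching Documents of Equal Length}

\begin{lemma}\label{lem-match}
Two bags $x,y$ of size $n$ can be ordered so that $\sum_i d(x_i,y_i)\le n\,d_W(x,y)$.
\end{lemma}

\begin{proof}
Order the bags to minimise $\sum_i d(x_i,y_i)$, and put $G_{ij}=d(x_i,y_j)-d(x_i,y_i)$. The sum of $G_{ij}$ over the steps $i\to j$ of a cycle of distinct indices is non-negative, since it is the change in cost when each $x_i$ on the cycle takes $y_j$ as its new partner.

We claim that $\sum_{i,j}T_{ij}G_{ij}\ge0$ for every non-negative $n\times n$ matrix $T$ that is \emph{balanced}, meaning that row $j$ and column $j$ have equal sums for each $j$. We use induction on the number of positive entries, the case $T=0$ being trivial. If $T_{ij}>0$ then row $j$ has a positive entry, so by following positive entries until an index repeats we find a cycle, possibly of length one. Subtract the least entry on this cycle from all entries on it. This keeps $T$ non-negative and balanced, removes a positive entry, and does not increase $\sum_{i,j}T_{ij}G_{ij}$. The claim follows.

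An optimal flow is balanced, with all row sums $1/n$, and for it the claim reads $d_W(x,y)-\frac1n\sum_i d(x_i,y_i)\ge0$.
\qed
\end{proof}

\subsection{Mechanism for Documents of Fixed Length}

\begin{theorem}\label{thm-word}
If $K$ is $\epsilon d$-private, then $K^{\otimes}$ is $n\epsilon\,d_W$-private on bags of size $n$.
\end{theorem}

\begin{proof}
Order $x$ and $y$ as in Lemma~\ref{lem-match}. For a measurable set $Z$ of bags, let $A\subseteq\mathcal{Z}^n$ consist of the tuples whose bag lies in $Z$. We have $K(x_i)\le e^{\epsilon d(x_i,y_i)}K(y_i)$ as measures. Integrating the indicator of $A$ one coordinate at a time gives
\begin{align*}
   K^{\otimes}(x)(Z)=\Big(\bigotimes_i K(x_i)\Big)(A)
   &\le e^{\epsilon\sum_i d(x_i,y_i)}\Big(\bigotimes_i K(y_i)\Big)(A)\\
   &\le e^{n\epsilon d_W(x,y)}K^{\otimes}(y)(Z),
\end{align*}
as required.
\qed
\end{proof}

Applied to a mechanism on $\mathbb{R}^k$ followed by $\rho$, this is exactly the inequality that the calculation in~\cite{fdm18} establishes. Here the matching step cannot be bypassed as it was in Section~\ref{sec-main}, because Theorem~\ref{thm-word} in turn implies Lemma~\ref{lem-match} (see the appendix).

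\subsubsection{Example}
The factor $n$ is sharp. Let $k=1$ and $\mathcal{W}=\{0,1,2\}$, and perturb a word by adding Laplace noise of density $\frac{\epsilon}{2}e^{-\epsilon|t|}$ and rounding. This is $\epsilon d_2$-private, and it turns $u\in\{0,1\}$ into $2$ with probability $\frac12e^{-\epsilon(3/2-u)}$. Let $x$, $y$ and $z$ consist of $n$ copies of $1$, $0$ and $2$ respectively. Then $d_W(x,y)=1$, while
\[
   K^{\otimes}(x)(\{z\})=e^{n\epsilon}\,K^{\otimes}(y)(\{z\}).
\]
So $K^{\otimes}$ violates~(\ref{eq-di}) for every $n\ge2$, and the case $n=1$ shows that the parameter in Theorem~\ref{thm-main} is best possible. The restriction to a fixed length is also necessary, because $K^{\otimes}$ reveals the length of its input (compare~\cite{mattern}).

\medskip
When the length is public, rescaling recovers the parameter $\epsilon$ while keeping one output word for each input word.

\begin{corollary}
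Every $\epsilon d_2$-private $K:\mathbb{R}^k\to\mathbb{P}(\mathbb{R}^k)$ has a length-preserving extension which perturbs words independently and satisfies~(\ref{eq-di}) whenever $x$ and $y$ have equal length.
\end{corollary}

\begin{proof}
Let $K_n(u)$ be the distribution of $\rho(nV)$ with $V\sim K(u/n)$. Since $\|u/n-v/n\|=\|u-v\|/n$, the mechanism $K_n$ is $(\epsilon/n)d_2$-private. Use $K_n^{\otimes}$ on documents of length $n$ and apply Theorem~\ref{thm-word}. This extends $K$ because $K_1$ is $K$ followed by $\rho$.
\qed
\end{proof}

%-------------------------------- APPENDIX -------------------------------------

\appendix

\section{Proof Omitted from Section 5}

We justify the remark that Theorem~\ref{thm-word} implies Lemma~\ref{lem-match}. None of the proofs above depends on it.

\begin{proof}
Let $x,y$ be bags of size $n$, let $m$ be the least value of $\sum_i d(x_i,y_i)$ over their orderings, and let $S$ be the set of points occurring in them. Put $\gamma=1/(2|S|)$. Define $K:S\to\mathbb{P}(S\cup\{\bot\})$ by $K(u)(\{v\})=\gamma e^{-\epsilon d(u,v)}$ for $v\in S$. These masses have total $s(u)\le\frac12$, and the remaining mass goes to $\bot$.

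Let $u,u'\in S$ and $r=e^{\epsilon d(u,u')}$. The triangle inequality gives $K(u)(\{v\})\le rK(u')(\{v\})$ for $v\in S$, and likewise $s(u')\le r\,s(u)$. Hence
\[
   s(u')-s(u)\le(r-1)s(u)\le(r-1)\big(1-s(u')\big),
\]
which rearranges to $1-s(u)\le r\,(1-s(u'))$. Thus $K$ is $\epsilon d$-private, and Theorem~\ref{thm-word} gives
\[
   \gamma^n\le K^{\otimes}(x)(\{x\})\le e^{n\epsilon d_W(x,y)}K^{\otimes}(y)(\{x\})\le e^{n\epsilon d_W(x,y)}\,n!\,\gamma^n e^{-\epsilon m}.
\]
So $m\le n\,d_W(x,y)+(\ln n!)/\epsilon$ for every $\epsilon>0$, and we let $\epsilon\to\infty$.
\qed
\end{proof}

\end{document}
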